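\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{(\widehat\vartheta_n-\vartheta)}
\newcommand{\oP}{o_{\PP}(1)}
\newcommand{\distre}{\stackrel{\mathcal D}{=}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\par\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
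\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Necessary and sufficient conditions for\\[1mm]
mixing convergence of LSE for supercritical\\[1mm]
AR($p$) processes using random scaling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Barczy, Ned\'enyi and Pap proved mixing convergence of a randomly scaled least squares estimator for supercritical Gaussian AR(2) processes whose roots are real and of different moduli. We determine exactly when their statistic is stochastically bounded, converges stably, and converges mixing, for supercritical processes of any order, with arbitrary roots and arbitrary non-degenerate i.i.d.\ innovations. Its mixing limits are always concentrated on a line. We then obtain mixing convergence under scalings of full rank, with no restriction on the roots. The square root of the Gram matrix works for Gaussian innovations, and in general only for them. A new parameter-free scaling works for all centred innovations with finite variance. In the supercritical case no non-random scaling does.
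\end{abstract}

\section{Introduction}

The limit distributions of the least squares estimator (LSE) for autoregressive (AR) processes are classical. They were found by Mann and Wald \cite{MW} for roots inside the unit circle, by Anderson \cite{And} for roots outside it, and by Chan and Wei \cite{CW} for roots on it. Much less is known about stable and mixing convergence (see Appendix \ref{app_stable}). These stronger modes matter for inference: a mixing limit theorem remains true after conditioning on any fixed event of positive probability, for instance on the event that the process explodes upwards. H\"ausler and Luschgy \cite[Chapter 9]{HL} treat processes of order one.

Let $p\in\NN$, $\vartheta=(\vartheta_1,\dots,\vartheta_p)^\top\in\RR^p$, and
\begin{equation}\label{AR}
 X_k=\vartheta_1X_{k-1}+\dots+\vartheta_pX_{k-p}+Z_k,\qquad k\in\NN .
\end{equation}
Write $\bX_k:=(X_k,\dots,X_{k-p+1})^\top$. Our only standing assumptions are that $(Z_k)_{k\in\NN}$ is i.i.d., that $Z_1$ is not almost surely constant, and that $\bX_0$ is independent of $(Z_k)_{k\in\NN}$. The \emph{roots} of the process are those of $\phi(z):=z^p-\vartheta_1z^{p-1}-\dots-\vartheta_p$. Their largest modulus is denoted by $\varrho$, and the process is \emph{supercritical} if $\varrho>1$. Let $\widehat\vartheta_n$ be an LSE based on $X_{1-p},\dots,X_n$, and put
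\[
 G_n:=\sum_{k=1}^n\bX_{k-1}\bX_{k-1}^\top,\qquad
 T_n:=\diag(G_n)^{-1/2}G_n\err,\qquad S_n:=G_n^{1/2}\err,
\]
where $\diag(G_n)$ is the diagonal part of $G_n$.

Barczy, Ned\'enyi and Pap \cite[Theorem 3.1]{BNP} considered $p=2$, innovations with law $\cN(0,\sigma^2)$, a square integrable initial value, and real roots with $|\lambda_1|>\max\{1,|\lambda_2|\}$. They showed that
\begin{equation}\label{BNPthm}
 T_n\to\sigma N\,(1,\sign(\lambda_1))^\top\qquad\text{mixing,}
\end{equation}
where $N$ is standard normal. They point out that their method needs the condition on the roots, and they leave open the cases of non-Gaussian innovations and of non-random scaling. They also question the proof of a theorem of Monsour \cite{Mon} on $S_n$, and could not reconcile that theorem with \eqref{BNPthm} in the presence of a unit root.

Convergence in distribution for explosive processes of higher order was studied by Jeganathan \cite{Jeg}, Datta \cite{Dat}, Touati \cite{Tou} and Monsour \cite{Mon}, among others; Jeganathan also obtained strong approximations of the distributions. Lai and Wei \cite{LW} proved strong consistency for arbitrary roots. Recently, Blumensaat \cite{Blu} extended Anderson's AR(1) results to dependent innovations. We know of no earlier necessary and sufficient conditions for stable or mixing convergence when $p\geq2$.

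Our main result, Theorem \ref{ThmT}, gives such conditions for $T_n$ in every supercritical case. Call a root \emph{dominant} if it has modulus $\varrho$ and has the largest multiplicity among the roots of modulus $\varrho$. We show that $(T_n)$ is stochastically bounded if and only if $\EE\log^+|Z_1|<\infty$. Under this condition the answer is as follows, with the random series $Y_\lambda$ and $W_\lambda$ defined in \eqref{YW}.

\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
dominant roots & $T_n$ converges stably & $T_n$ converges mixing\\ \hline
$\varrho$ & always & iff $W_\varrho$ is symmetric or $\sign(Y_\varrho)$ is constant\\
$-\varrho$ & iff $W_{-\varrho}$ is symmetric & iff $W_{-\varrho}$ is symmetric\\
$\varrho$ and $-\varrho$ & iff $Z_1$ is centred normal & never\\
not all real & never & never\\ \hline
\end{tabular}
\end{center}

Every mixing limit of $T_n$ is concentrated on a line. We therefore also study scalings of full rank, now for all $\vartheta\in\RR^p$. Theorem \ref{ThmS} shows that $S_n$ converges mixing for Gaussian innovations and identifies the limit, which settles the question in \cite{BNP} about unit roots. It also shows that Gaussianity cannot be dropped. Theorem \ref{ThmK} gives a scaling, computed from the data alone, that needs only centred innovations with finite variance. Corollary \ref{CorDet} answers the question on non-random scaling.

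The necessary conditions are the main difficulty. We turn stable convergence into polynomial identities between quadratic forms and solve these by unique factorization. Since covariances need not exist, we work with an inner product invariant under the symmetry group of a limit law. For $S_n$ the main tool is a continuity estimate for matrix square roots that is uniform over all rescalings.

Section \ref{sec_prel} contains preliminaries, and Section \ref{sec_main} the results. Section \ref{sec_disc} compares them with earlier work. All proofs are in Section \ref{sec_proofs}. Two appendices state the standard tools that we use.

We end with notation. Limits are taken as $n\to\infty$. Stable and mixing convergence refer to the $\sigma$-algebra $\cF_\infty$ generated by all $\cF_n:=\sigma(\bX_0,Z_1,\dots,Z_n)$. By $(Z_j')_{j\geq0}$ we denote i.i.d.\ copies of $Z_1$, independent of $\cF_\infty$. We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_1$ for the first unit vector, and $\oP$ for terms tending to zero in probability. Inverses of random matrices depending on $n$ are only required to exist with probability tending to one.

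\section{Preliminaries on LSE}\label{sec_prel}

An LSE is a measurable minimizer of $u\mapsto\sum_{k=1}^n(X_k-u^\top\bX_{k-1})^2$. The normal equations read
\[
 G_n\err=M_n:=\sum_{k=1}^n\bX_{k-1}Z_k .
\]
Hence, whether or not $G_n$ is invertible, the coordinates of $T_n$ are
\begin{equation}\label{Tni}
 T_{n,i}=\frac{\sum_{k=1}^nX_{k-i}Z_k}{\bigl(\sum_{k=1}^nX_{k-i}^2\bigr)^{1/2}},\qquad i=1,\dots,p,
\end{equation}
where $0/0:=0$. We have $\bX_k=\Theta\bX_{k-1}+e_1Z_k$ with the companion matrix $\Theta$ of $\phi$. Recall that $e_1$ is a cyclic vector of every companion matrix.

The rest of this section is not needed for Theorem \ref{ThmT}. In it we suppose that
\begin{equation}\label{mom}
 \EE Z_1=0,\qquad \sigma^2:=\EE Z_1^2<\infty .
\end{equation}
We use the customary splitting of the process according to its roots \cite{CW,LW}. Let $\varphi(z):=\prod_\lambda(1-\lambda z)$, the product running over the roots with multiplicity. Let $\varphi_+$ be the subproduct over the $q$ roots with $|\lambda|>1$, and $\varphi_-$ that over the $q_-$ roots with $|\lambda|<1$. Roots of modulus one are denoted by $\omega$, and their multiplicities by $m_\omega$. With the lag operator $L$, put
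\[
 \bV_k:=\Bigl(\frac{\varphi}{\varphi_+}(L)X_{k-i}\Bigr)_{0\leq i<q},\quad
 \bV^-_k:=\Bigl(\frac{\varphi}{\varphi_-}(L)X_{k-i}\Bigr)_{0\leq i<q_-},\quad
 U^{\omega,j}_k:=\frac{\varphi(L)}{(1-\omega L)^j}X_k
\]
for $k\geq0$ and $1\leq j\leq m_\omega$. All these quotients are polynomials. For $k\in\NN$,
\[
 \bV_k=A\bV_{k-1}+e_1Z_k,\qquad \bV^-_k=A_-\bV^-_{k-1}+e_1Z_k,\qquad
 U_k^{\omega,j}=\omega U_{k-1}^{\omega,j}+U_k^{\omega,j-1},
\]
where $U_k^{\omega,0}:=Z_k$, and $A$ and $A_-$ are the companion matrices belonging to the roots outside and inside the unit circle. Empty blocks are always omitted.

Let $\widetilde\bU_k\in\CC^{p-q}$ list the $U_k^{\omega,j}$ in order of decreasing $j$, followed by $\bV_k^-$. For $\operatorname{Im}\omega>0$ replace the pair $U_k^{\omega,j},U_k^{\bar\omega,j}$ by the real and imaginary parts of $U_k^{\omega,j}$. This gives a real vector $\bU_k=\Xi\widetilde\bU_k$, with a constant invertible matrix $\Xi$. By uniqueness of partial fractions, the $p$ lag polynomials used above are linearly independent, and their degrees are less than $p$. So there is an invertible real matrix $C$ with
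\[
 \bX_k=C\begin{bmatrix}\bV_k\\ \bU_k\end{bmatrix},\qquad k\geq0 .
\]
Let $D_n$ be the diagonal matrix with entry $n^j$ at the places of the $U^{\omega,j}$ and $n^{1/2}$ at those of $\bV^-$. Put $E_n:=C\diag(A^n,D_n)$.

We now define the limits. For $y\in\RR^q$ let $H(y)$ be the unique matrix that is a polynomial in $A$ and satisfies $H(y)e_1=y$. It is linear in $y$. Put
\begin{gather*}
 \bV_\infty:=\bV_0+\sum_{j=1}^\infty A^{-j}e_1Z_j,\qquad H:=H(\bV_\infty),\\
 \xi:=\sum_{j=1}^\infty A^{-j}e_1Z_j',\qquad \Gamma:=\sum_{j=1}^\infty (A^{-j}e_1)(A^{-j}e_1)^\top,\qquad
 \Gamma_-:=\sum_{j=0}^\infty (A_-^{j}e_1)(A_-^{j}e_1)^\top .
\end{gather*}
Both $\Gamma$ and $\Gamma_-$ are positive definite. For $\operatorname{Im}\omega\geq0$ let $B_\omega$ be independent Brownian motions with $\EE|B_\omega(1)|^2=1$, real if $\omega=\pm1$ and complex otherwise, and let $B_{\bar\omega}:=\overline{B_\omega}$. Put $F_{\omega,1}:=B_\omega$ and $F_{\omega,j+1}(t):=\int_0^tF_{\omega,j}(u)\,du$. Define a matrix $\widetilde\Psi$ and a vector $\widetilde\psi$, indexed like $\widetilde\bU_k$, by
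\[
 \widetilde\Psi_{(\omega,j),(\omega,j')}:=\sigma^2\int_0^1F_{\omega,j}\overline{F_{\omega,j'}}\,dt,\qquad
 \widetilde\psi_{(\omega,j)}:=\sigma^2\bar\omega\int_0^1F_{\omega,j}\,d\overline{B_\omega}.
\]
The last diagonal block of $\widetilde\Psi$ is $\sigma^2\Gamma_-$, and its remaining entries vanish. The last block of $\widetilde\psi$ has law $\cN_{q_-}(0,\sigma^4\Gamma_-)$ and is independent of the $B_\omega$. Finally, let $\Psi:=\Xi\widetilde\Psi\Xi^*$ and $\psi:=\Xi\widetilde\psi$. We take $(\Psi,\psi)$, $\xi$ and $\cF_\infty$ to be independent.

\begin{Lem}\label{LemJoint}
Suppose \eqref{mom}, and put
\[
 \xi_n:=\sum_{j=1}^nA^{-j}e_1Z_{n+1-j},\quad
 \Psi_n:=D_n^{-1}\sum_{k=1}^n\bU_{k-1}\bU_{k-1}^\top D_n^{-1},\quad
 \psi_n:=D_n^{-1}\sum_{k=1}^n\bU_{k-1}Z_k .
\]
Then $(\xi_n,\Psi_n,\psi_n)\to(\xi,\Psi,\psi)$ mixing, and $H$ and $\Psi$ are almost surely invertible. Moreover, for each $j\in\NN$,
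\begin{gather*}
 E_n^{-1}G_nE_n^{-\top}=\diag(H\Gamma H^\top,\Psi_n)+\oP,\\
 E_n^{-1}M_n=\begin{bmatrix}H\xi_n\\ \psi_n\end{bmatrix}+\oP,\qquad
 E_n^{-1}\bX_{n-j}=\begin{bmatrix}HA^{-j}e_1\\ 0\end{bmatrix}+\oP .
\end{gather*}
In particular, the LSE is unique with probability tending to one.
\end{Lem}

As a statement on convergence in distribution, this lemma is essentially known from \cite{And,CW,LW}. We prove it because we need mixing convergence, arbitrary initial values and second moments only.

\section{Mixing convergence of LSE using random scaling}\label{sec_main}

Let $\varrho>1$, let $\Lambda$ be the set of dominant roots, and let $m$ be their common multiplicity. To absorb the initial value, put $X_k:=0$ for $k\leq-p$ and define $Z_{1-p},\dots,Z_0$ by \eqref{AR}. If $\EE\log^+|Z_1|<\infty$, then the series
\begin{equation}\label{YW}
 Y_\lambda:=\frac{m\lambda^{p-m}}{\phi^{(m)}(\lambda)}\sum_{k=1-p}^\infty\lambda^{-k}Z_k,\qquad
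 W_\lambda:=\sum_{j=0}^\infty\lambda^{-j}Z_j',\qquad\lambda\in\Lambda,
\end{equation}
converge absolutely almost surely.

\begin{Thm}\label{ThmT}
Let $\varrho>1$. The sequence $(T_n)$ is stochastically bounded if and only if $\EE\log^+|Z_1|<\infty$. Under this condition the following hold.
\begin{enumerate}
\item[\rm(i)] Let $\Lambda=\{\lambda\}$, $s:=\sign(\lambda)$ and $T:=\sqrt{1-\lambda^{-2}}\,W_\lambda\,(1,s,\dots,s^{p-1})^\top$. Then
\[
 \sign(X_{n-1})\,T_n\to T\qquad\text{mixing.}
\]
If $W_\lambda\distre-W_\lambda$, then also $T_n\to T$ mixing. Suppose that $W_\lambda$ is not symmetric. For $\lambda<0$, the sequence $T_n$ does not converge stably. For $\lambda>0$, it converges stably to $\sign(Y_\lambda)T$, and it converges mixing if and only if $\PP(Y_\lambda>0)\in\{0,1\}$.
\item[\rm(ii)] Let $\Lambda=\{\varrho,-\varrho\}$. Then $T_n$ does not converge mixing. It converges stably if and only if $Z_1$ has law $\cN(0,\sigma^2)$ for some $\sigma>0$. Given $\cF_\infty$, the limit is then centred normal, and the covariance of its coordinates $i$ and $j$ is $\sigma^2$ for even $i-j$ and $\sigma^2\gamma$ for odd $i-j$. Here
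\[
 \gamma:=\frac{(1+\varrho^{-2})x_0x_1}{\sqrt{(x_0^2+x_1^2)(x_1^2+\varrho^{-4}x_0^2)}},\qquad
 x_0:=Y_\varrho+Y_{-\varrho},\quad x_1:=\frac{Y_\varrho-Y_{-\varrho}}{\varrho}.
\]
\item[\rm(iii)] If $\Lambda$ contains a non-real root, then $T_n$ does not converge stably.
\end{enumerate}
\end{Thm}

The variable $W_\lambda$ is symmetric whenever $Z_1$ is. Thus (i) gives mixing convergence for Rademacher and for Cauchy innovations, for example. If $Z_1$ has law $\cN(0,\sigma^2)$, then so does $\sqrt{1-\lambda^{-2}}\,W_\lambda$, and we recover \eqref{BNPthm}. For the model of \cite{BNP} the complete picture is the following.

\begin{Cor}\label{CorAR2}
Let $p=2$, $\varrho>1$, and let $Z_1$ be centred normal. Then $T_n$ converges stably if and only if $\vartheta_1^2+4\vartheta_2\geq0$. It converges mixing if and only if, in addition, $\vartheta_1\neq0$.
\end{Cor}

We turn to scalings of full rank. Write $C=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Split $Q=[Q_+,Q_0]$ after the $q$-th column, and let $R_+$ be the upper left $q\times q$ corner of $R$. Group the other $p-q$ indices into \emph{blocks} according to the power of $n$ in $D_n$. Let $R_0$ be the block diagonal part of the lower right $(p-q)\times(p-q)$ corner of $R$.

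A positive definite matrix $\Sigma$ of order $p-q$ has a unique block Cholesky factor $\cL(\Sigma)$. This is the block lower triangular matrix with symmetric positive definite diagonal blocks and $\cL(\Sigma)\cL(\Sigma)^\top=\Sigma$. Put
\[
 \zeta:=\cL(R_0\Psi R_0^\top)^{-1}R_0\psi .
\]
If no root lies on the unit circle, then $\zeta$ has law $\cN_{p-q}(0,\sigma^2I)$.

\begin{Thm}\label{ThmS}
Suppose \eqref{mom}, and let $\vartheta\in\RR^p$ be arbitrary.
\begin{enumerate}
\item[\rm(i)] If $Z_1$ is normal, then
\[
 S_n\to\sigma Q_+N_q+Q_0\zeta\qquad\text{mixing,}
\]
where $N_q$ has law $\cN_q(0,I)$ and is independent of $\zeta$. If no root lies on the unit circle, the limit law is $\cN_p(0,\sigma^2I)$.
\item[\rm(ii)] If $q=2$, the two roots outside the unit circle are non-real, and $S_n$ converges mixing, then $Z_1$ is normal.
\end{enumerate}
Consequently, for $p\geq2$, the sequence $S_n$ converges mixing for all $\vartheta$ if and only if $Z_1$ is normal.
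\end{Thm}

The obstruction in (ii) is a random rotation determined by the early innovations. It can be removed with the help of the last $2p-1$ regressors. For $n\geq p$, put
\[
 K_n:=[X_{n+1-i-j}]_{i,j=1}^p+\bigl(I+e^{-\sqrt n}G_n\bigr)^{-1}G_n^{1/2}.
\]
Let $\Pi$ be the $p\times q$ matrix with rows $(A^{-j}e_1)^\top$, $j=1,\dots,p$.

\begin{Thm}\label{ThmK}
Suppose \eqref{mom}, and let $\vartheta\in\RR^p$ be arbitrary. Then
\[
 K_n\err\to\Pi\Gamma^{-1}\xi+Q_0\zeta\qquad\text{mixing.}
\]
The matrix $[\Pi\Gamma^{-1},Q_0]$ is invertible, and both $K_nG_n^{-1/2}$ and its inverse are stochastically bounded.
\end{Thm}

The last assertion says that $K_n$ has the same order as $G_n^{1/2}$ in every direction. The next result shows that such a scaling has to be random.

\begin{Cor}\label{CorDet}
Suppose \eqref{mom} and $\varrho>1$. Then
\[
 E_n^\top\err\to\begin{bmatrix}H^{-\top}\Gamma^{-1}\xi\\ \Psi^{-1}\psi\end{bmatrix}\qquad\text{stably.}
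\]
If $P_n$ are non-random $p\times p$ matrices and $P_n\err$ converges mixing, then the limit is concentrated on a proper linear subspace.
\end{Cor}

\begin{Rem}
Let $Z_1$ have law $\cN(0,\sigma^2)$, and suppose that no root lies on the unit circle. By Theorem \ref{ThmS}, the usual confidence ellipsoid
\[
 \{u\in\RR^p:(\widehat\vartheta_n-u)^\top G_n(\widehat\vartheta_n-u)\leq\sigma^2\chi^2_p(1-\alpha)\}
\]
has asymptotic coverage $1-\alpha$ conditionally on every event in $\cF_\infty$ of positive probability. In case (i) of Theorem \ref{ThmT}, unit roots being allowed, one can also use that $\|T_n\|^2/(p\sigma^2)$ converges mixing to the $\chi^2_1$ law. The number of degrees of freedom here is one, not two as stated in \cite[Remark 3.5]{BNP}.
\end{Rem}

\section{Discussion on related results}\label{sec_disc}

For $p=1$, the limit in Theorem \ref{ThmT}(i), including its random sign, is known under stronger assumptions; see \cite{And}, \cite[Theorem 9.2]{HL} and \cite[Theorem 2.2]{Blu}. The proof of \eqref{BNPthm} in \cite{BNP} applies a stable limit theorem of Barczy and Pap \cite{BP}, and verifies one of its hypotheses by Lenglart's inequality for square integrable martingales. We use instead Anderson's device of approximating the statistic by a function of a forward and a backward series of innovations. This describes all subsequential limits, which is what necessary conditions require.

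Our information on \cite{Dat,Jeg,Mon,Tou} is taken from \cite[Sections 1 and 4]{BNP}. For Gaussian processes with all roots outside the unit circle, convergence in distribution of $S_n$ is in \cite[Theorem 14]{Jeg}. Monsour \cite[Theorem 3(c)]{Mon} states it for arbitrary roots, with a limit containing an unspecified random orthogonal matrix. The objection raised in \cite{BNP} is that the approximating matrices are not shown to converge. Indeed they need not converge: for $p=1$ and $\vartheta<-1$, the factor $O_n$ in \eqref{Srep} below alternates in sign. Our proof shows that this factor acts only on the explosive coordinates, where a normal limit absorbs it.

Consider in particular $p=2$, standard normal innovations, $|\lambda_1|>1$ and $\lambda_2=\pm1$. Put $s:=\sign(\lambda_1)$. Then
\[
 C=\frac1{\lambda_1-\lambda_2}\begin{bmatrix}\lambda_1&-\lambda_2\\1&-1\end{bmatrix},\qquad
 Q=\frac1{\sqrt{1+\lambda_1^2}}\begin{bmatrix}|\lambda_1|&1\\ s&-\lambda_1\end{bmatrix},
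\]
and Theorem \ref{ThmS} gives
\[
 S_n\to Q\begin{bmatrix}N\\ \lambda_2\int_0^1B\,dB\big/\bigl(\int_0^1B^2\,dt\bigr)^{1/2}\end{bmatrix}\qquad\text{mixing,}
\]
where the standard Brownian motion $B$ is independent of $N$. So Monsour's orthogonal matrix can be taken to be the non-random matrix $Q$. The identity left unchecked in \cite[Section 4]{BNP} says that the matrix $(1,s)^\top Q_+^\top$ maps this limit to a vector distributed as $N(1,s)^\top$. It holds, because $Q_+^\top Q=(1,0)$.

Convergence in distribution under non-random scaling is treated in \cite{Dat,Mon,Tou}. The first half of Corollary \ref{CorDet} strengthens this to stable convergence, and the second half shows that it cannot be strengthened to mixing convergence.

Two questions are not addressed here. Theorem \ref{ThmT} does not say when $T_n$ converges merely in distribution. For a given non-Gaussian innovation law, Theorem \ref{ThmS} does not list all $\vartheta$ for which $S_n$ converges mixing.

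\section{Proofs}\label{sec_proofs}

We begin with five lemmas. For affine $f$ the first is classical, cf.\ \cite{LW}. Results of the same kind are known for self-similar measures; see \cite[Section 4]{BHZ} and the references there.

\begin{Lem}\label{LemPoly}
Let $v_j\in\RR^d$ tend to zero, and suppose that $\{v_j:j\geq k\}$ spans $\RR^d$ for every $k$. Suppose that $Y=Y_0+\sum_{j\geq1}v_jZ_j$ converges almost surely, where $Y_0$ is independent of $(Z_j)_{j\in\NN}$. Then $\PP(f(Y)=0)=0$ for every non-zero real polynomial $f$. In particular, the law of a non-constant rational function of $Y$ has no atoms.
\end{Lem}

\noindent\textbf{Proof.}
By conditioning we may take $Y_0$ constant. Suppose that $f\neq0$ has minimal degree among the polynomials for which $F:=\{f(Y)=0\}$ has positive probability. Then $f$ is not constant, so $\mathcal V:=\{v:\partial_vf\equiv0\}$ is a proper subspace. Let $w_j$ be the orthogonal projection of $v_j$ onto $\mathcal V^\perp$. Infinitely many $w_j$ are non-zero.

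Put $\delta_j:=Z_j'-Z_j$. Replacing $Z_j$ by $Z_j'$ turns $F$ into $F_j:=\{f(Y+\delta_jw_j)=0\}$. Approximating $F$ by events that depend on finitely many innovations shows that $\PP(F\triangle F_j)\to0$. Choose an infinite set of indices along which these probabilities are summable, $w_j\neq0$, and $w_j/\|w_j\|$ converges to some $w$. Choose $b$ with $\PP(0<|\delta_1|\leq b)>0$.

By the two Borel--Cantelli lemmas, almost surely on $F$, infinitely many of these indices satisfy $0<|\delta_j|\leq b$ and $f(Y+\delta_jw_j)-f(Y)=0$. Dividing by $\delta_j\|w_j\|$ and passing to the limit gives $\partial_wf(Y)=0$ almost surely on $F$. But $w$ is a unit vector in $\mathcal V^\perp$, so $\partial_wf$ is a non-zero polynomial of smaller degree. This is a contradiction.
\proofend

\begin{Lem}\label{LemBack}
Let $\EE\log^+|Z_1|<\infty$ and $0<r<1$.
\begin{enumerate}
\item[\rm(a)] Let $b_{n,j}$ be random vectors with $b_{n,j}=\oP$ for each $j$ and $\sup_{n,j}r^{-j}\|b_{n,j}\|<\infty$ almost surely. Then $\sum_{j=0}^{n-1}b_{n,j}Z_{n-j}=\oP$.
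\item[\rm(b)] For non-random vectors $b_j=O(r^j)$ we have $\sum_{j=0}^{n-1}b_jZ_{n-j}\to\sum_{j=0}^\infty b_jZ'_j$ mixing.
\end{enumerate}
\end{Lem}

\noindent\textbf{Proof.}
By the Borel--Cantelli lemma, $\sum_jr^j|Z_j'|<\infty$ almost surely. Hence $\sum_{l\leq j<n}r^j|Z_{n-j}|$ tends to zero in probability as $l\to\infty$, uniformly in $n$. This gives (a). In (b), convergence in distribution is clear, and the terms containing $Z_1,\dots,Z_l$ tend to zero for fixed $l$. So (A3) of Appendix \ref{app_stable} applies.
\proofend

The next lemma is part of the convergence of types theorem \cite{Bil}.

\begin{Lem}\label{LemTypes}
Let $\eta$ be a random vector that is not concentrated on a proper linear subspace. If $\eta_n\to\eta$ in distribution, the matrices $P_n$ are non-random, and $(P_n\eta_n)$ is stochastically bounded, then $(P_n)$ is bounded. The set $\{P:P\eta\distre\eta\}$ is a compact group.
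\end{Lem}

\noindent\textbf{Proof.}
If $\|P_n\|\to\infty$ along a subsequence, then a limit point $P$ of $P_n/\|P_n\|$ along it satisfies $P\neq0$ and $P\eta=0$ almost surely. This is impossible. The set in the second assertion is therefore bounded. It is closed, consists of invertible matrices, and is closed under products and inverses.
\proofend

The fourth lemma is a variant of Maxwell's characterization of the normal law.

\begin{Lem}\label{LemGauss}
Let $\EE\log^+|Z_1|<\infty$. Let $A$ be a real $2\times2$ companion matrix whose eigenvalues lie outside the unit circle, and define $\xi$ and $\Gamma$ as in Section \ref{sec_prel}. If infinitely many orthogonal matrices preserve the law of $\Gamma^{-1/2}\xi$, then $Z_1$ is centred normal.
\end{Lem}

\noindent\textbf{Proof.}
An infinite closed subgroup of $O(2)$ contains all rotations. Hence $\EE e^{\mathrm it^\top\xi}=g(t^\top\Gamma t)$ with a continuous real function $g$, and $g(0)=1$. Let $\chi$ be the characteristic function of $Z_1$. Since $A\xi\distre e_1Z_0'+\xi$ and $A\Gamma A^\top=e_1e_1^\top+\Gamma$, we obtain
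\[
 g(u^2+v)=\chi(u)g(v)\qquad\text{whenever }v\geq cu^2,
\]
where $c:=\min\{t^\top\Gamma t:t_1=1\}$. Fix $v>0$ with $g(v)\neq0$, and put $f(x):=g(x+v)/g(v)$. For small $x,x'\geq0$ we get $f(x)=\chi(\pm\sqrt x)$ and $f(x+x')=f(x)f(x')$. So $\chi(u)=e^{-au^2}$ near zero for some $a\geq0$. Thus $Z_1$ has the moments of a centred normal law, and these determine the law.
\proofend

Part (a) of the last lemma is a variant of Li's perturbation bound for the polar factor \cite{Li}, and uses the same Sylvester equation technique. For invertible $\Delta$ and positive definite $\Sigma$, put
\[
 J(\Delta,\Sigma):=\Delta^{-1}(\Delta\Sigma\Delta^\top)^{1/2},\qquad\text{so that}\qquad J(\Delta,\Sigma)J(\Delta,\Sigma)^\top=\Sigma .
\]

\begin{Lem}\label{LemRoot}
{\rm(a)} For every invertible $\Delta$ and all positive definite $\Sigma,\Sigma'$,
\[
 \|J(\Delta,\Sigma)^{-1}J(\Delta,\Sigma')-I\|_F\leq\|\Sigma^{-1/2}\|\,\|(\Sigma')^{-1/2}\|\,\|\Sigma'-\Sigma\|_F .
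\]
{\rm(b)} $J(D_n,\Sigma)\to\cL(\Sigma)$ uniformly on compact sets of positive definite matrices.
\end{Lem}

\noindent\textbf{Proof.}
(a) Write $J:=J(\Delta,\Sigma)$ and $J':=J(\Delta,\Sigma')$. The matrices $P:=\Delta J$ and $P':=\Delta J'$ are symmetric and positive definite. Put $\Phi:=J^{-1}J'-I$ and $\Upsilon:=J^{-1}(\Sigma'-\Sigma)(J')^{-\top}$. Then $P'-P=P\Phi$, and
\[
 P(P'-P)+(P'-P)P'=(P')^2-P^2=P\Upsilon P' .
\]
Hence $P\Phi+\Phi P'=\Upsilon P'$. Use orthonormal eigenvectors of $P$ on the left and of $P'$ on the right, with eigenvalues $\pi_i$ and $\pi_j'$. The equation becomes $\Phi_{ij}=\Upsilon_{ij}\pi_j'/(\pi_i+\pi_j')$. So $\|\Phi\|_F\leq\|\Upsilon\|_F$, which gives the claim.

(b) The matrices $J_n:=J(D_n,\Sigma)$ are bounded, and $D_nJ_n$ is symmetric and positive definite. Thus the diagonal blocks of $J_n$ are symmetric and positive definite. Above these blocks we have $(J_n)_{ij}=(J_n)_{ji}(D_n)_{jj}/(D_n)_{ii}\to0$. Since $J_nJ_n^\top=\Sigma$, every limit point is invertible and equals $\cL(\Sigma)$. Uniformity follows from the equicontinuity given by (a).
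\proofend

\noindent\textbf{Proof of Lemma \ref{LemJoint}.}
The proof has three steps.

{\sl Step 1 (roots on and inside the unit circle):}
Up to a geometrically decreasing term, $(\bV_k^-)$ is a centred stationary ergodic sequence with covariance matrix $\sigma^2\Gamma_-$ and summable autocovariances. Hence, in probability,
\[
 \frac1n\sum_{k<n}\bV_k^-(\bV_k^-)^\top\to\sigma^2\Gamma_-,\qquad
 \max_{k\leq n}\frac{\|\bV_k^-\|}{\sqrt n}\to0,\qquad
 \frac1n\sum_{k<n}\omega^k\bV_k^-\to0 .
\]
Consider the martingale differences $n^{-1/2}Z_k\bigl((\omega^{-k})_\omega,\bV^-_{k-1}\bigr)$. The middle relation gives the conditional Lindeberg condition. The other two, together with $n^{-1}\sum_{k<n}(\omega/\omega')^k\to0$ for $\omega\neq\omega'$, give convergence of the conditional covariances. By (B2) of Appendix \ref{app_tools}, the partial sum processes converge in distribution to $(\sigma B_\omega)_\omega$ together with an independent Brownian motion with covariance matrix $\sigma^4\Gamma_-$.

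Since $\omega^{-k}U_k^{\omega,j}=U_0^{\omega,j}+\sum_{i=1}^k\omega^{-i}U_i^{\omega,j-1}$, the continuous mapping theorem yields, jointly with this convergence,
\[
 \bigl(n^{1/2-j}\omega^{-\lfloor nt\rfloor}U^{\omega,j}_{\lfloor nt\rfloor}\bigr)_{t\in[0,1]}\to\sigma F_{\omega,j}\qquad\text{in distribution.}
\]
In particular,
\begin{equation}\label{maxU}
 \max_{k\leq n}\|D_n^{-1}\bU_k\|=\oP .
\end{equation}
Work in the coordinates of $\widetilde\bU_k$. By (B3) and continuous mapping we obtain joint convergence of $\psi_n$ and of those entries of $\Psi_n$ that belong to a single $\omega$, or to $\bV^-$ alone.

Up to conjugation, each other entry has the form $n^{-1}\sum_{k<n}g_n(k/n)b_k$. Here $g_n$ converges in distribution to a continuous process, and $b_k$ is $(\omega/\omega')^k$ with $\omega\ne\omega'$, or a coordinate of $\omega^k\bV_k^-$. The averages $n^{-1}\sum_{k<n}|b_k|$ are stochastically bounded, and $n^{-1}\sum_{k<nt}b_k=\oP$ for each $t$. Approximating $g_n$ by step functions on a fixed fine grid shows that the entry is $\oP$. Thus $(\Psi_n,\psi_n)\to(\Psi,\psi)$ in distribution.

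Brownian paths are not differentiable, so $F_{\omega,1},\dots,F_{\omega,m_\omega}$ are almost surely linearly independent. Hence $\Psi$ is almost surely positive definite.

{\sl Step 2 (independence and mixing):}
Fix $l\in\NN$. By \eqref{maxU} we have $(\Psi_n,\psi_n)=(\Psi_{n-l},\psi_{n-l})+\oP$, and the latter pair is independent of the first $l$ terms of $\xi_n$. The rest of $\xi_n$ tends to zero in $L^2$ as $l\to\infty$, uniformly in $n$. This proves $(\xi_n,\Psi_n,\psi_n)\to(\xi,\Psi,\psi)$ in distribution.

Now replace $\bX_0,Z_1,\dots,Z_l$ by zeros. This changes $\bU_k$ by an $\cF_l$-measurable vector $\delta_k$. Its entries are $O(k^{j-1})$ at the places of $U^{\omega,j}$ and bounded at those of $\bV^-$. So $\sum_{k<n}\|D_n^{-1}\delta_k\|^2\to0$ almost surely. The change in $\Psi_n$ is $\oP$ by the Cauchy--Schwarz inequality. The change in $\psi_n$ is $\oP$, as one sees from its conditional variance given $\cF_l$. The change in $\xi_n$ tends to zero. By (A3) the convergence is mixing.

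{\sl Step 3 (roots outside the unit circle):}
We have $A^{-k}\bV_k\to\bV_\infty$ almost surely. Therefore, for $1\leq j\leq n$,
\[
 A^{-n}\bV_{n-j}\to A^{-j}\bV_\infty=HA^{-j}e_1,\qquad
 \|A^{-n}\bV_{n-j}\|\leq\|A^{-j}\|\sup_k\|A^{-k}\bV_k\| .
\]
The three expansions follow from dominated convergence, Lemma \ref{LemBack}(a) and \eqref{maxU}; the last of these removes the off-diagonal blocks. Finally, $\det H(y)$ is a polynomial with $\det H(e_1)=1$. So $H$ is almost surely invertible by Lemma \ref{LemPoly}.
\proofend

\noindent\textbf{Proof of Theorem \ref{ThmT}.}
The proof has seven steps. In Steps 1--5 we suppose that $\EE\log^+|Z_1|<\infty$, and in Steps 6 and 7 that it is infinite. Throughout, $a_n:=(n+1)^{m-1}\varrho^n$, so that $a_{n+1}\geq\varrho a_n$.

{\sl Step 1 (approximation of $T_n$):}
Let $d:=|\Lambda|$. The set $\cE:=\{y\in\CC^\Lambda:y_{\bar\lambda}=\overline{y_\lambda}\}$ is a real vector space of dimension $d$, closed under coordinatewise multiplication. It contains $Y:=(Y_\lambda)_\lambda$, $W:=(W_\lambda)_\lambda$ and $W^{(n)}:=(\sum_{j=0}^{n-1}\lambda^{-j}Z_{n-j})_\lambda$. On $\cE$ define
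\[
 x_j(y):=\sum_{\lambda\in\Lambda}y_\lambda\lambda^{-j},\qquad
 g_0:=\sum_{j=0}^\infty x_j^2,\qquad
 \tau y:=(y_\lambda/\lambda)_\lambda,\qquad \cR y:=(y_\lambda\lambda/\varrho)_\lambda .
\]
Then $x_j\circ\tau=x_{j+1}$ and $\cR=\varrho^{-1}\tau^{-1}$. By Vandermonde's determinant, any $d$ consecutive forms $x_j$ are linearly independent, and any $d$ consecutive vectors $(\lambda^{-j})_\lambda$ span $\cE$. So $g_0$ is a positive definite quadratic form, and Lemma \ref{LemPoly} applies to both $Y$ and $W$. In particular, all $Y_\lambda$ are almost surely non-zero.

We have $X_n=\sum_{k=1-p}^nh_{n-k}Z_k$, where $h_j$ is the sum of the residues of $z^{j+p-1}/\phi(z)$. Only the dominant roots contribute to the leading order:
\[
 \frac{h_j}{a_j}-\sum_{\lambda\in\Lambda}\frac{m\lambda^{p-m}}{\phi^{(m)}(\lambda)}\Bigl(\frac\lambda\varrho\Bigr)^j\to0\qquad\text{as }j\to\infty .
\]
Since $a_{n-k}\leq\varrho^{-k}a_n$ for $0\leq k\leq n$, and $\sum_k\varrho^{-k}|Z_k|<\infty$, dominated convergence gives
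\begin{equation}\label{Xasy}
 a_n^{-1}X_{n-j}-x_j(\cR^nY)\to0\qquad\text{almost surely, for each }j\geq0 .
\end{equation}
Both terms in \eqref{Xasy} are bounded by $\varrho^{-j}$ times a finite random variable that does not depend on $n$ or $j$. By dominated convergence and Lemma \ref{LemBack}(a),
\begin{align*}
 a_n^{-2}\sum_{k=1}^nX_{k-i}^2&=g_0(\tau^i\cR^nY)+\oP,\\
 a_n^{-1}\sum_{k=1}^nX_{k-i}Z_k&=\sum_{j=0}^{n-1}x_{i+j}(\cR^nY)Z_{n-j}+\oP=x_0\bigl((\tau^i\cR^nY)\,W^{(n)}\bigr)+\oP .
\end{align*}
Put $v_i(y):=\tau^iy/\sqrt{g_0(\tau^iy)}$ for $y\neq0$. As $\inf_ng_0(\tau^i\cR^nY)>0$ almost surely, \eqref{Tni} yields
\begin{equation}\label{Tapprox}
 T_{n,i}=x_0\bigl(v_i(\cR^nY)\,W^{(n)}\bigr)+\oP,\qquad i=1,\dots,p .
\end{equation}
By Lemma \ref{LemBack}(b), $W^{(n)}\to W$ mixing. In particular, $(T_n)$ is stochastically bounded.

{\sl Step 2 (a criterion):}
For $y\neq0$ let $\nu_y$ be the law of $(x_0(v_i(y)W))_{i=1}^p$. The powers of $\cR$ lie in a compact group. Along any subsequence with $\cR^n\to\cR_*$, formula \eqref{Tapprox} and (A2) show that $T_n$ converges stably, with conditional limit law $\nu_{\cR_*Y}$. Both $I$ and $\cR$ are limit points of $(\cR^n)$. By (A1), stable convergence of $T_n$ therefore implies
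\begin{equation}\label{inv}
 \nu_{\cR Y}=\nu_Y\qquad\text{almost surely.}
\end{equation}
If all dominant roots are real, then $\cR^2=I$, and \eqref{inv} is also sufficient. In the case of stable convergence, the convergence is mixing if and only if $\nu_Y$ is almost surely constant. Note for later use that $v_i(\cR y)=v_{i-1}(y)$.

{\sl Step 3 (proof of (i)):}
For $\Lambda=\{\lambda\}$, formula \eqref{Tapprox} becomes
\[
 T_n=s^{n-1}\sign(Y_\lambda)\sqrt{1-\lambda^{-2}}\,W^{(n)}(1,s,\dots,s^{p-1})^\top+\oP .
\]
By \eqref{Xasy}, almost surely $\sign(X_{n-1})=s^{n-1}\sign(Y_\lambda)$ for all large $n$. This proves the first assertion. The others follow from Step 2, since $\cR y=sy$ and $\nu_y$ is the law of $s\sign(y)T$.

{\sl Step 4 (proof of (iii)):}
Suppose that $d\geq2$ and that \eqref{inv} holds. We show that $\Lambda=\{\varrho,-\varrho\}$.

The bilinear form $(v,w)\mapsto x_0(vw)$ on $\cE$ is non-degenerate. Let $\cG$ consist of the adjoints, with respect to this form, of the linear maps that preserve the law of $W$. By Lemma \ref{LemTypes}, $\cG$ is a compact group. Averaging over its Haar measure gives a $\cG$-invariant inner product $\beta$ on $\cE$.

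If no coordinate of $y$ vanishes, then $v_0(y),\dots,v_{d-1}(y)$ and $v_1(y),\dots,v_d(y)$ are bases of $\cE$. If also $\nu_{\cR y}=\nu_y$, then, as $d\leq p$, the linear map carrying the first basis to the second belongs to $\cG$. So it preserves $\beta$. Applying this to the first two basis vectors, we see that almost surely $y=Y$ satisfies
\begin{align}
 \beta(y,y)\,g_0(\tau y)&=\beta(\tau y,\tau y)\,g_0(y),\label{id1}\\
 \beta(y,\tau y)\sqrt{g_0(\tau^2y)}&=\beta(\tau y,\tau^2y)\sqrt{g_0(y)}.\label{id2}
\end{align}
By Lemma \ref{LemPoly}, both \eqref{id1} and the square of \eqref{id2} hold for all $y\in\cE$.

A positive definite quadratic form in at least two variables is irreducible over $\RR$. The forms $g_0$ and $g_0\circ\tau$ are not proportional, because their difference $x_0^2$ has rank one. By unique factorization, \eqref{id1} forces $g_0(y)$ to divide $\beta(y,y)$. After rescaling $\beta$, we thus have $\beta(y,y)=g_0(y)$. By polarization,
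\[
 g_1(y):=\beta(y,\tau y)=\sum_{j=0}^\infty x_j(y)x_{j+1}(y),\qquad g_1-g_1\circ\tau=x_0x_1 .
\]
In particular $g_1\neq0$. The square of \eqref{id2} reads $g_1^2\cdot(g_0\circ\tau^2)=(g_1\circ\tau)^2\cdot g_0$. The irreducible factor $g_0$ has odd multiplicity on the right. Hence $g_0\circ\tau^2=\kappa^2g_0$ for some $\kappa>0$.

Now \eqref{id2} itself gives $g_1(\tau Y)=\kappa g_1(Y)$ almost surely, so $g_1\circ\tau=\kappa g_1$ by Lemma \ref{LemPoly}. Then $x_0x_1=(1-\kappa)g_1$, and composing with $\tau$ yields $x_1x_2=\kappa x_0x_1$. Thus $x_2=\kappa x_0$, which means that $\lambda^{-2}=\kappa>0$ for every $\lambda\in\Lambda$. So all dominant roots are real.

{\sl Step 5 (proof of (ii)):}
Let $\Lambda=\{\varrho,-\varrho\}$ and $\kappa:=\varrho^{-2}$, so that $x_{j+2}=\kappa x_j$. The forms $x_0,x_1$ are coordinates on $\cE$. Put
\[
 \eta:=\sqrt{1-\kappa^2}\sum_{j=0}^\infty\kappa^j\begin{bmatrix}Z'_{2j}\\ Z'_{2j+1}\end{bmatrix},\qquad
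 u_i:=\frac{(x_i,x_{i+1})^\top}{\sqrt{x_i^2+x_{i+1}^2}} .
\]
Then $x_0(v_i(y)W)=u_i(y)^\top\eta$ and $u_{i+2}=u_i$. Almost surely $\kappa x_0(Y)^2\neq x_1(Y)^2$, so $u_0(Y)$ and $u_1(Y)$ are linearly independent. Hence \eqref{inv} says that, almost surely, the reflection exchanging these two unit vectors preserves the law of $\eta$.

If $Z_1$ has law $\cN(0,\sigma^2)$, then $\eta$ has law $\cN_2(0,\sigma^2I)$, and this condition holds. The law $\nu_Y$ is the stated one, with $\gamma=u_0(Y)^\top u_1(Y)$. Since $\gamma^2$ is a non-constant rational function of $Y$, its law has no atoms. So the convergence is not mixing.

Conversely, suppose \eqref{inv}. Identify $\RR^2$ with $\CC$. The reflection is $z\mapsto u_0u_1\bar z$, and
\[
 \frac{\operatorname{Re}(u_0u_1)}{\operatorname{Im}(u_0u_1)}=\frac{(1-\kappa)x_0x_1}{x_1^2+\kappa x_0^2}.
\]
Evaluated at $Y$, this ratio has a law without atoms. So infinitely many reflections preserve the law of $\eta$. For the companion matrix of $z^2-\varrho^2$ we have $\Gamma^{-1/2}\xi\distre\eta$. By Lemma \ref{LemGauss}, $Z_1$ is centred normal.

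{\sl Step 6 (the last observations are not negligible):}
From now on $\EE\log^+|Z_1|=\infty$. Put $r_n:=(\sum_{k=0}^nX_k^2)^{1/2}$. We claim that there is $\delta>0$ with
\begin{equation}\label{last}
 \liminf_n\PP\bigl(\|\bX_n\|\geq\delta r_n,\ r_n\geq\delta a_n\bigr)\geq\delta .
\end{equation}
By the Jordan form of $\Theta$, and since $e_1$ is cyclic, there are $c_1,c_2>0$ with $c_1a_j\leq\|\Theta^je_1\|\leq\|\Theta^j\|\leq c_2a_j$ for all $j\geq0$. Hence, with a constant $c_3$,
\begin{equation}\label{rn}
 r_n\leq\sum_{k=0}^n\|\bX_k\|\leq c_3\Bigl(a_n\|\bX_0\|+\sum_{k=1}^na_{n-k}|Z_k|\Bigr).
\end{equation}
Choose $b>0$ with $\pi:=\PP(|Z_1|\leq b)\in(0,1)$. We may represent $Z_k=Z_k^{(\epsilon_k)}$ by variables that are independent of each other and of $\bX_0$. Here $\PP(\epsilon_k=0)=\pi=1-\PP(\epsilon_k=1)$, and $Z_k^{(0)}$ and $Z_k^{(1)}$ have the laws of $Z_1$ given $|Z_1|\leq b$ and given $|Z_1|>b$. For fixed $n\geq2$, put $y_k:=a_{n-k}|Z_k^{(1)}|$ and $\mu_n:=\max_{1\leq k\leq n}y_k$, and let $k^*$ be the first maximizing index.

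By the Borel--Cantelli lemma, $\sup_k\varrho^{-k}|Z_k^{(1)}|=\infty$ almost surely. So $\mu_n/a_n\to\infty$ almost surely. On the event $\{\mu_n\geq2ba_n\}$ we have $|Z_{k^*}^{(1)}|\geq2b$. There, switching $\epsilon_{k^*}$ changes $\bX_n$ by a vector of norm at least $c_1\mu_n/2$. Neither $k^*$ nor $\mu_n$ depends on $(\epsilon_k)$, so
\begin{equation}\label{lower}
 \liminf_n\PP(\|\bX_n\|\geq c_1\mu_n/4)\geq\min\{\pi,1-\pi\}.
\end{equation}

Next, put $f_k(t):=t^{-1}\EE(y_k\mathbf 1_{\{y_k\leq t\}})\leq1$. The $Z_k^{(1)}$ are identically distributed and $a_{j+1}\geq\varrho a_j$. Summing a geometric series inside the expectation gives $\sum_kf_k(t)\leq\varrho/(\varrho-1)$ for all $t>0$. The variable $\mu^{(k)}:=\max_{i\neq k}y_i$ is independent of $y_k$, and it equals $\mu_n$ unless $k=k^*$. Therefore
\[
 \EE\sum_{k=1}^n\frac{y_k}{\mu_n}
 \leq1+\EE\sum_{k=1}^n\frac{y_k}{\mu^{(k)}}\mathbf 1_{\{y_k\leq\mu^{(k)}\}}
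 =1+\EE\sum_{k=1}^nf_k(\mu^{(k)})\leq2+\frac\varrho{\varrho-1}.
\]
As $|Z_k|\leq|Z_k^{(1)}|$, \eqref{rn} shows that $r_n/\mu_n$ is stochastically bounded. Together with \eqref{lower}, $\mu_n/a_n\to\infty$, and $r_n\geq\|\bX_n\|$ for $n\geq p$, this proves \eqref{last}.

{\sl Step 7 (necessity of the logarithmic moment):}
Suppose that $(T_{n,1})$ is stochastically bounded. Choose $t>0$ with $\PP(|T_{n,1}|>t)\leq\delta/2$ for all $n$. Fix a positive multiple $l$ of $p$. For $n>l$, let $\overline X_k$, $\overline\bX_k$ and $\overline r_n$ be obtained by running \eqref{AR} up to time $n$ with $Z_{n-l+1},\dots,Z_n$ replaced by zeros. These variables are $\cF_{n-l}$-measurable.

The law of $(X_k-\overline X_k,Z_{k+1})_{n-l<k\leq n}$ does not depend on $n$. Hence $r_n-\overline r_n$, $\bX_n-\overline\bX_n$ and $\sum_{k=0}^n(X_k-\overline X_k)Z_{k+1}$ are stochastically bounded. Put
\[
 \Omega_n:=\{\|\overline\bX_n\|\geq\delta\overline r_n/2,\ \overline r_n\geq n\}\in\cF_{n-l},\qquad
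 \overline T_n:=\frac1{\overline r_n}\sum_{k=0}^n\overline X_kZ_{k+1}.
\]
By \eqref{last}, $\liminf_n\PP(\Omega_n)\geq\delta$. Since $(T_{n,1})$ is stochastically bounded, $(\overline T_n-T_{n+1,1})\mathbf 1_{\Omega_n}=\oP$. Thus
\begin{equation}\label{contra}
 \liminf_n\PP(\Omega_n\cap\{|\overline T_n|\leq2t\})\geq\delta/2 .
\end{equation}

Given $\cF_{n-l}$, the variable $\overline T_n$ is a constant plus the sum of the independent variables $(\overline X_{n-j}/\overline r_n)Z_{n+1-j}$, $0\leq j\leq l$. For $0\leq i<l/p$ we have $\overline\bX_n=\Theta^{ip}\overline\bX_{n-ip}$. So on $\Omega_n$ some $j\in\{ip,\dots,ip+p-1\}$ satisfies
\[
 |\overline X_{n-j}|/\overline r_n\geq\delta\|\Theta\|^{-ip}/(2\sqrt p).
\]
The Kolmogorov--Rogozin inequality (B1) gives, on $\Omega_n$,
\[
 \PP(|\overline T_n|\leq2t\mid\cF_{n-l})\leq c_0\biggl(\sum_{0\leq i<l/p}\PP\bigl(|Z_1-Z_1'|>8t\sqrt p\,\delta^{-1}\|\Theta\|^{ip}\bigr)\biggr)^{-1/2}.
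\]
Since $\EE\log^+|Z_1-Z_1'|=\infty$, the sum diverges as $l\to\infty$. Neither $\delta$ nor $t$ depends on $l$, so for large $l$ this contradicts \eqref{contra}.
\proofend

\noindent\textbf{Proof of Corollary \ref{CorAR2}.}
The roots are real if and only if $\vartheta_1^2+4\vartheta_2\geq0$. In that case $\Lambda=\{\varrho,-\varrho\}$ if $\vartheta_1=0$, and $\Lambda$ has one element otherwise. Apply Theorem \ref{ThmT}.
\proofend

\noindent\textbf{Proof of Theorem \ref{ThmS}.}
The proof has three steps. The first uses only \eqref{mom}.

{\sl Step 1 (a representation of $S_n$):}
Put $\Delta_n:=\diag(R_+A^n,D_n)$. The matrix $R$ is upper triangular, $\|A^{-n}\|$ decreases geometrically, and the exponents in $D_n$ decrease from block to block. Hence
\begin{equation}\label{DeltaE}
 \Delta_n^{-1}Q^\top E_n=\Delta_n^{-1}R\diag(A^n,D_n)\to\diag(I,R_0).
\end{equation}
By Lemma \ref{LemJoint},
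\[
 \Sigma_n:=\Delta_n^{-1}Q^\top G_nQ\Delta_n^{-\top}=\diag(H\Gamma H^\top,R_0\Psi_nR_0^\top)+\oP,
\]
and $\Sigma_n$ and $\Sigma_n^{-1}$ are stochastically bounded. By the definition of $J$,
\begin{equation}\label{Ginv}
 G_n^{-1/2}=Q\,J(\Delta_n,\Sigma_n)^{-1}\Delta_n^{-1}Q^\top .
\end{equation}
For $y$ with $\det H(y)\neq0$, put
\[
 O_n(y):=J\bigl(R_+A^n,H(y)\Gamma H(y)^\top\bigr)^{-1}H(y)\Gamma^{1/2}.
\]
This is the orthogonal polar factor $(PP^\top)^{-1/2}P$ of $P=R_+A^nH(y)\Gamma^{1/2}$. Lemma \ref{LemRoot}(a) allows us to replace $\Sigma_n$ by its block diagonal approximation. Together with Lemma \ref{LemRoot}(b) this gives
\begin{equation}\label{Jinv}
 J(\Delta_n,\Sigma_n)^{-1}=\diag\bigl(O_n(\bV_\infty)\Gamma^{-1/2}H^{-1},\ \cL(R_0\Psi_nR_0^\top)^{-1}\bigr)+\oP .
\end{equation}
Put $\zeta_n:=\cL(R_0\Psi_nR_0^\top)^{-1}R_0\psi_n$. Since $S_n=G_n^{-1/2}M_n$, Lemma \ref{LemJoint} and \eqref{DeltaE}--\eqref{Jinv} yield
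\begin{equation}\label{Srep}
 S_n=Q_+O_n(\bV_\infty)\Gamma^{-1/2}\xi_n+Q_0\zeta_n+\oP,\qquad(\xi_n,\zeta_n)\to(\xi,\zeta)\text{ mixing.}
\end{equation}

{\sl Step 2 (proof of (i)):}
By Lemma \ref{LemRoot}(a), the maps $O_n$ are equicontinuous at every point of the open set $\{y:\det H(y)\neq0\}$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which they converge pointwise to a continuous map $O$ with orthogonal values. Along it, by (A2),
\begin{equation}\label{Ssub}
 S_n\to Q_+O(\bV_\infty)\Gamma^{-1/2}\xi+Q_0\zeta\qquad\text{stably.}
\end{equation}
If $Z_1$ is normal, then $\Gamma^{-1/2}\xi$ has law $\cN_q(0,\sigma^2I)$, and $\xi$, $\zeta$ and $\cF_\infty$ are independent. The conditional law of the limit given $\cF_\infty$ is then the law of $\sigma Q_+N_q+Q_0\zeta$, whatever $O$ is. This proves (i).

{\sl Step 3 (proof of (ii)):}
Here $A/\varrho$ is similar to a rotation, so $A^n/\varrho^n\to I$ along a subsequence. Along it \eqref{Ssub} holds, with $O(y)$ the polar factor of $P(y):=R_+H(y)\Gamma^{1/2}$. The eigenvalues of $A$ are non-real, so $\det P(y)>0$ for all $y\neq0$. Hence $O(y)$ is a rotation.

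Fix a rotation $O_*$. If $O(y)=O_*$, then $P(y)O_*^\top$ is symmetric. This linear condition cannot hold for all $y\in\RR^2$. Indeed, for some $y\neq0$ the matrix $P(y)O_*^\top$ has trace zero, and a symmetric $2\times2$ matrix of trace zero cannot have positive determinant. By Lemma \ref{LemPoly}, the law of $O(\bV_\infty)$ therefore has no atoms.

If $S_n$ converges mixing, then by \eqref{Ssub} and (A1) the law of $O(y)\Gamma^{-1/2}\xi$ is the same for almost all values $y$ of $\bV_\infty$. So infinitely many rotations preserve the law of $\Gamma^{-1/2}\xi$, and Lemma \ref{LemGauss} applies. For the last assertion of the theorem take $\phi(z)=z^{p-2}(z^2+4)$.
\proofend

\noindent\textbf{Proof of Theorem \ref{ThmK}.}
We keep the notation of Step 1 of the previous proof. By Lemma \ref{LemJoint} and \eqref{DeltaE}--\eqref{Jinv},
\[
 G_n^{-1/2}\bX_{n-j}=Q_+O_n(\bV_\infty)\Gamma^{-1/2}A^{-j}e_1+\oP,\qquad j=1,\dots,p .
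\]
The first summand of $K_n$ has rows $\bX_{n-1}^\top,\dots,\bX_{n-p}^\top$.

For the second summand, note that $c^{-1}\Delta_n\Delta_n^\top\leq Q^\top G_nQ\leq c\,\Delta_n\Delta_n^\top$ with probability arbitrarily close to one when $c$ and $n$ are large. For each fixed $t>0$ we have $(I+te^{-\sqrt n}\Delta_n\Delta_n^\top)^{-1}\to\diag(0,I)$. Inversion reverses the order of positive definite matrices, so $(I+e^{-\sqrt n}G_n)^{-1}=Q_0Q_0^\top+\oP$. Altogether,
\begin{equation}\label{KG}
 K_nG_n^{-1/2}=\Pi\Gamma^{-1/2}O_n(\bV_\infty)^\top Q_+^\top+Q_0Q_0^\top+\oP .
\end{equation}
When we multiply \eqref{KG} by \eqref{Srep}, the orthogonal factor cancels:
\[
 K_n\err=\Pi\Gamma^{-1}\xi_n+Q_0\zeta_n+\oP .
\]
This proves the mixing convergence.

By \eqref{KG}, the other assertions follow once $[\Pi,Q_0]$ is shown to be invertible. The matrix $\Pi$ has rank $q$, since $e_1$ is cyclic. Each of the last $p-q$ rows of $C^{-1}$ lists the coefficients of a polynomial $f$ divisible by $\varphi_+$. The corresponding row of $C^{-1}\Pi$ is $(f(A^{-1})A^{-1}e_1)^\top$. It vanishes, because $\varphi_+(A^{-1})=0$ by the Cayley--Hamilton theorem. So the range of $\Pi$ is spanned by the first $q$ columns of $C$. It thus equals the range of $Q_+$, which is the orthogonal complement of the range of $Q_0$.
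\proofend

\noindent\textbf{Proof of Corollary \ref{CorDet}.}
We have $E_n^\top\err=(E_n^{-1}G_nE_n^{-\top})^{-1}E_n^{-1}M_n$. So the stable convergence follows from Lemma \ref{LemJoint} and (A2).

Suppose that $P_n\err$ converges mixing to a limit that is not concentrated on a proper linear subspace. Then $P_n$ is invertible for large $n$; otherwise a limit point of unit vectors $u_n$ with $u_n^\top P_n=0$ would be orthogonal to the limit. By Lemma \ref{LemTypes}, the matrices $E_n^\top P_n^{-1}$ are bounded. Along a subsequence they converge, and then $E_n^\top\err$ converges mixing.

By (A1), the law of $H(y)^{-\top}\Gamma^{-1}\xi$ is thus the same for almost all values $y$ of $\bV_\infty$. The linear maps preserving the law of $\Gamma^{-1}\xi$ form a compact group, so their determinants are $\pm1$. Hence $(\det H(\bV_\infty))^2$ is almost surely constant. This contradicts Lemma \ref{LemPoly}, since $\det H(y)$ is a non-zero homogeneous polynomial of degree $q\geq1$.
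\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{Stable convergence}\label{app_stable}

Random vectors $\eta_n$ converge \emph{stably} to $\eta$, possibly defined on an extension of the probability space, if $\EE(\mathbf 1_Ff(\eta_n))\to\EE(\mathbf 1_Ff(\eta))$ for all $F\in\cF_\infty$ and all bounded continuous $f$. They converge \emph{mixing} if, in addition, $\eta$ is independent of $\cF_\infty$. We use the following facts; see \cite[Chapter 3]{HL}.
\begin{enumerate}
\item[(A1)] The conditional law of a stable limit given $\cF_\infty$ is almost surely unique. The convergence is mixing if and only if this law is almost surely constant.
\item[(A2)] Let $\eta_n\to\eta$ stably and $\eta_n'\to\eta'$ in probability, where $\eta'$ is $\cF_\infty$-measurable. Then $f(\eta_n,\eta_n')\to f(\eta,\eta')$ stably for every measurable $f$ that is almost surely continuous at $(\eta,\eta')$.
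\item[(A3)] Let $\eta_n$ converge in distribution. If for every $l$ there are $\eta_{n,l}$, independent of $\cF_l$, with $\eta_n=\eta_{n,l}+\oP$, then $\eta_n$ converges mixing.
\end{enumerate}

\section{A concentration inequality and two limit theorems}\label{app_tools}

\begin{enumerate}
\item[(B1)] \emph{Kolmogorov--Rogozin inequality} \cite[Chapter 2]{Pet}. There is an absolute constant $c_0$ such that, for independent real random variables $\eta_1,\dots,\eta_l$ with independent copies $\eta_j'$, and for $t>0$,
\[
 \sup_{x\in\RR}\PP\Bigl(\Bigl|\sum_j\eta_j-x\Bigr|\leq t\Bigr)\leq c_0\Bigl(\sum_j\PP(|\eta_j-\eta_j'|>2t)\Bigr)^{-1/2}.
\]
The usual statement has $1-\sup_x\PP(|\eta_j-x|\leq t)$ in the sum on the right. That quantity is at least $\PP(|\eta_j-\eta_j'|>2t)/2$.
\item[(B2)] \emph{Functional martingale central limit theorem} \cite[Theorem VIII.3.33]{JS}. Consider an array of square integrable martingale difference vectors satisfying the conditional Lindeberg condition. Suppose that the sum of the first $\lfloor nt\rfloor$ conditional covariance matrices in row $n$ tends in probability to $t\Sigma$ for each $t$, with $\Sigma$ non-random. Then the partial sum processes converge in distribution, in the Skorokhod space, to a Brownian motion with covariance matrix $\Sigma$.
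\item[(B3)] \emph{Convergence of stochastic integrals} \cite[Theorem 2.2]{KP}. Let $B_n$ be martingales with $\sup_n\EE\|B_n(1)\|^2<\infty$, and let $F_n$ be c\`adl\`ag and adapted to the filtration of $B_n$. If $(F_n,B_n)\to(F,B)$ in distribution in the Skorokhod space, then $(F_n,B_n,\int F_n(t-)\,dB_n(t))\to(F,B,\int F(t-)\,dB(t))$ in distribution.
\end{enumerate}

\end{document}
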